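# Optimization Is Cheaper Than Gradient Estimation Beyond Euclidean Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for stochastic steepest descent in a general norm usually rest on estimating the gradient accurately in the dual norm. We show that a stationary point of a smooth nonconvex function can cost polynomially fewer samples than a single such estimate. Our method, Split NSGD, mixes denoised steepest-descent steps with noisy linear steps. Under isotropic Gaussian noise, it attains the optimal coefficient of the statistical term $L\Delta\sigma^2/\varepsilon^2$, up to logarithms, for every symmetric norm and every Schatten norm. For the dual space $\ell_p^d$ with $p\ge2$, this coefficient is $d^{1/(p-1)}$, whereas gradient estimation costs $d^{2/p}$. For noise that is light-tailed in the dual norm, we determine, up to logarithms, how far the optimal coefficient can fall below the estimation cost among all $d$-dimensional norms. The saving is never more than $O(d^{1/3})$, and an explicit norm attains it. The improvements carry over to wall-clock time with heterogeneous workers.

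## 1 Introduction

**Estimate, then step.** Minibatch steepest descent averages stochastic gradients until the error is small in the dual norm, and then takes a step. Sokolov, Tyurin and Richtárik (2026) analyze this scheme for an arbitrary norm and obtain the oracle complexity
$$\widetilde O\!\left(\frac{L\Delta}{\varepsilon}+\kappa\,\frac{L\Delta\sigma^2}{\varepsilon^2}\right),$$
where $\kappa$ is the regularity constant of the dual space. They also give a parallel version, Rennala NSGD. They compare two ways to bound the estimation error, directly and by conversion from a Euclidean norm, through the coefficient of the second term.

**Theory gap.** Neither route can give a coefficient below the cost of estimating a gradient. That cost is unavoidable in Euclidean spaces and for Muon's geometry (Section 2), so one might expect it to be unavoidable in every norm.

**Our approach.** The usual descent inequality charges a random step $\sum_j\omega_jv_j$ for its squared norm. If the $\omega_j$ are independent, centered and of unit variance, it is enough to charge $\sum_j\|v_j\|^2$. The two charges agree in expectation in Euclidean spaces, but the second can be polynomially smaller elsewhere. A gradient that is too noisy to estimate can then still produce descent.

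**Problem setup.** Let $E=(\mathbb R^d,\|\cdot\|)$ have dual $E^*=(\mathbb R^d,\|\cdot\|_*)$. The objective satisfies
$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|,\qquad f(0)-\inf f\le\Delta .$$
A point is $\varepsilon$-stationary if $\|\nabla f(x)\|_*^2\le\varepsilon$, where $0<\varepsilon\le L\Delta$. A query at $x$ returns $\nabla f(x)+\zeta$ with fresh centered noise $\zeta$.

> *Must a stochastic method pay for estimating the gradient in the dual norm? If not, how much can it save?*

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\omega$ for a standard Gaussian vector. The sorted absolute coordinates of $g$ are $g_1^*\ge\dots\ge g_d^*$. We set $J=1+\lfloor\log_2d\rfloor$. The letters $c,C$ denote positive universal constants. The sharp operator satisfies $\|g^\sharp\|=\|g\|_*$ and $\langle g,g^\sharp\rangle=\|g\|_*^2$. All selections are measurable.

**Our contributions.**

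**(i) A method that does not need accurate gradients.** Split NSGD estimates one part of the gradient and descends along the rest without estimating it. Theorem 1 gives oracle and wall-clock bounds for an arbitrary norm.

**(ii) Optimal coefficients under isotropic noise.** Theorems 2 and 3 determine the optimal coefficient, up to logarithms, for all symmetric norms and all Schatten norms. For dual $\ell_p^d$ with $2<p<\infty$, the direct and the converted bounds are both polynomially suboptimal (Table 1).

**(iii) The largest possible saving.** Under the noise assumption of Sokolov et al., Theorem 4 bounds the saving for every norm and constructs norms that match the bound up to logarithms. One of them has $\kappa\ge d^{2/3}$ and optimal coefficient $\widetilde\Theta(d^{1/3})$.

Our lower bounds hold for all randomized algorithms. They use instances with bounded $L\Delta/\varepsilon$. Thus they identify the best coefficient valid for all $L,\Delta,\varepsilon$, but not the complexity at each value of these parameters.

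## 2 Related Work

**Lower bounds for nonconvex optimization.** In high-dimensional Euclidean spaces, the term $L\Delta\sigma^2/\varepsilon^2$ is necessary (Arjevani et al., 2023), even with bounded noise (Jin, 2026). For spectral-norm updates, Hübler, Pethick and Sra (2026) and Zhang and Lin (2026) prove dimension-dependent lower bounds that match Muon-type methods. In these geometries, optimization is no cheaper than estimation.

**Estimation in normed spaces.** Averages of independent vectors are governed by the type 2 constant (Dümbgen et al., 2010). Regularity gives bounds that also hold for martingales (Juditsky and Nemirovski, 2008). Li et al. (2019) build hard mean-estimation problems from vectors that witness type 2. The oracle in Appendix D.1 follows this idea.

**Techniques.** Lemma 1 is the standard telescoping argument for smooth functions of martingales. A related observation, that SGD pays for a trace of the Hessian, appears in Malladi et al. (2023). Sparse priors and shrinkage are classical (Donoho and Johnstone, 1994). Appendix C.4 adapts the second-moment method for spiked matrices (Banks et al., 2018). Appendix D.1 uses Milman's concentration argument for Euclidean sections, in the spirit of Pisier (1983). To our knowledge, the exponent $1/(p-1)$ for this problem and the trade-off in Theorem 4 are new.

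## 3 Descent Without Gradient Estimation

### 3.1 Oracle Models

We use two noise models.

- **Isotropic noise:** $\zeta=\sigma\omega$.
- **Native noise:** $\mathbb E\exp(\|\zeta\|_*^2/\sigma^2)\le e$. The law of $\zeta$ is unknown and may depend on $x$.

Let $N(L,\Delta,\varepsilon,\sigma)$ be the least query budget with which some randomized algorithm outputs an $\varepsilon$-stationary point with probability at least $2/3$ on every instance. The **optimal coefficient** is
$$\sup_{\varepsilon\le L\Delta}\ \limsup_{\sigma\to\infty}\ \frac{\varepsilon^2\,N(L,\Delta,\varepsilon,\sigma)}{L\Delta\sigma^2}.$$
We denote it by $\mathsf C_{\rm iso}$ or $\mathsf C_{\rm nat}$, according to the model. No valid bound $N\le N_0+\mathsf C\,L\Delta\sigma^2/\varepsilon^2$, with $N_0$ independent of $\sigma$, can have a smaller $\mathsf C$.

We compare it with the cost of estimation. Under isotropic noise the sample mean is minimax, and it needs $\mathbb E\|\omega\|_*^2\,\sigma^2/\varepsilon$ samples to reach mean squared error $\varepsilon$. Under native noise, the corresponding coefficient for the sample mean is, up to constants, the least $K$ such that
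$$\mathbb E\Big\|\sum_i\zeta_i\Big\|_*^2\le K\sum_i\mathbb E\|\zeta_i\|_*^2$$
for all independent centered $\zeta_i$. One always has $K\le\kappa$.

### 3.2 Key Lemma: The Cost of a Random Step

**Lemma 1.** *If $\chi_1,\dots,\chi_m$ are independent centered scalars with finite variance, then*
$$\mathbb Ef\Big(x+\sum_j\chi_jv_j\Big)\le f(x)+\frac L2\sum_j\mathbb E\chi_j^2\,\|v_j\|^2 .$$

*Proof.* Add one term at a time, using $f(y+\chi v)\le f(y)+\chi\langle\nabla f(y),v\rangle+\frac L2\chi^2\|v\|^2$. Each linear term has mean zero. ∎

### 3.3 Splittings and the Update Rule

For $P\succeq0$, write $|g|_P^2=\langle g,Pg\rangle$.

**Definition 1.** Let $\Lambda$ be a positive integer. A *$(\mathsf C,\Lambda)$-splitting* of a matrix $\Sigma\succeq0$ consists of a seminorm $|\cdot|_0$, a matrix $P\succeq0$ and finitely many vectors $v_j\in E$ such that:

- **(S1)** $\|g\|_*\le|g|_0+|g|_P$ for all $g$;
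- **(S2)** $\mathbb E|G|_0^2\le\mathsf C$ for $G\sim\mathcal N(0,\Sigma)$;
- **(S3)** $P\Sigma P\preceq\sum_jv_jv_j^\top$ and $\sum_j\|v_j\|^2\le\mathsf C$;
- **(S4)** $|g|_P^2\le\Lambda\|g\|_*^2$ for all $g$.

The choice $P=0$, $|\cdot|_0=\|\cdot\|_*$ gives the estimation cost.

**Algorithm: Split NSGD.** The inputs are a splitting, a batch size $b$ and a horizon $T$. Set $q=1/(1+20\Lambda)$, $\gamma=1/(\Lambda L)$ and $x^0=0$. At the current point $x$, take one of two steps.

1. *Sharp step, with probability $q$.* Average $\Lambda b$ gradients into $\bar g$ and set
$$\hat g\in\arg\min_z\big\{|\bar g-z|_0+|z|_P\big\},\qquad x^+=x-\hat g^\sharp/L .$$
2. *Linear step, with probability $1-q$.* Average $b$ gradients into $\bar g$, draw $Z\sim\mathcal N(0,\sum_jv_jv_j^\top-P\Sigma P)$ and set
$$x^+=x-\gamma P\bar g+\gamma\sigma Z/\sqrt b .$$

The output $\hat x$ is uniform on $x^0,\dots,x^{T-1}$.

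### 3.4 Main Theorem: Oracle and Wall-Clock Complexity

**Theorem 1.** *Suppose the noise is $\mathcal N(0,\sigma^2\Sigma)$ and $\Sigma$ has a $(\mathsf C,\Lambda)$-splitting. Choose*
$$T=\lceil160L\Delta/(q\varepsilon)\rceil,\qquad b=1+\lfloor3200\,\mathsf C\sigma^2/(\Lambda\varepsilon)\rfloor .$$
*Then $\mathbb E\|\nabla f(\hat x)\|_*^2\le\varepsilon/10$, and the expected number of queries is*
$$O\!\left(\Lambda\frac{L\Delta}{\varepsilon}+\mathsf C\,\frac{L\Delta\sigma^2}{\varepsilon^2}\right).$$
*If the batches are collected by the Rennala protocol from workers with computation times $\tau_1\le\tau_2\le\cdots$, the expected time is*
$$O\!\left(\min_S\Big(\frac1S\sum_{i\le S}\frac1{\tau_i}\Big)^{-1}\Big(\Lambda\frac{L\Delta}{\varepsilon}+\mathsf C\,\frac{L\Delta\sigma^2}{S\varepsilon^2}\Big)\right).$$

By Markov's inequality, stopping at ten times the expected budget leaves success probability at least $0.8$.

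**Proof idea.** The estimate $\hat g$ is biased by about $|\nabla f(x)|_P$, so a sharp step may increase $f$. The linear steps decrease $f$ in proportion to $|\nabla f(x)|_P^2$, and $q$ is chosen so that the two effects cancel. The proof is in Appendix B.

## 4 Optimal Coefficients

### 4.1 Isotropic Noise

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Normalize it so that $\|e_1\|_*=1$, and set
$$\varphi(m)=\|e_1+\dots+e_m\|_*,\qquad\rho=\max_{g\ne0}\frac{\|g\|_*}{|g|},\qquad\Phi=\max_{1\le m\le d}\min\Big\{\varphi(m)^2,\ \frac{d\,\varphi(m)^4}{\rho^2m^2}\Big\}.$$

**Theorem 2.** *For every symmetric norm, $c\,\Phi/J\le\mathsf C_{\rm iso}\le CJ^4\Phi$. For $E^*=\ell_p^d$ with $2\le p\le\infty$,*
$$c\,d^{1/(p-1)}/J\le\mathsf C_{\rm iso}\le CJ\,d^{1/(p-1)} .$$

The two terms in $\Phi$ describe a gradient spread over $m$ unknown coordinates. The first is the cost of locating them. The second is the cost of descending without locating them.

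**Theorem 3.** *Let $E^*$ be $\mathbb R^{n\times n}$ with the Schatten-$p$ norm, and let the noise be isotropic on all $n^2$ entries. If $1\le p\le2$, then $\mathsf C_{\rm iso}=\Theta(n^{1+2/p})$. If $2\le p\le\infty$, then*
$$c\,n\,(n/J)^{1/(p-1)}\le\mathsf C_{\rm iso}\le C\,n^{1+1/(p-1)} .$$

**Table 1.** Coefficients under isotropic noise, without logarithms. The converted and direct bounds are those of Sokolov et al., whose matrix examples have diagonal noise only.

| Dual norm | Converted | Direct | One gradient estimate | Optimal |
|---|---|---|---|---|
| $\ell_p^d$, $p\le2$ | $d^{2/p}$ | $d^{4/p-1}$ | $d^{2/p}$ | $d^{2/p}$ |
| $\ell_p^d$, $p\ge2$ | $d$ | $d^{2/p}$ | $d^{2/p}$ | $d^{1/(p-1)}$ |
| Schatten, $p\le2$ | – | – | $n^{1+2/p}$ | $n^{1+2/p}$ |
| Schatten, $p\ge2$ | – | – | $n^{1+2/p}$ | $n^{1+1/(p-1)}$ |

For example, take dual $\ell_4^d$ with bounded $L\Delta/\varepsilon$ and large $\sigma$. The whole optimization costs $\widetilde O(d^{1/3}\sigma^2/\varepsilon)$ samples, while one gradient estimate costs $\Theta(d^{1/2}\sigma^2/\varepsilon)$. Both theorems are proved in Appendix C.

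### 4.2 Native Noise in an Arbitrary Norm

For real $k,x\ge1$, define
$$w_k(x)=\inf_{j\in\{1,2,\dots\}}k^{(j-1)/2}\,x^{1/j}.$$

**Theorem 4.**

*(a) Every norm on $\mathbb R^d$ satisfies $c\le\mathsf C_{\rm nat}\le CK$, and $K\le Cw_k(d)$ with $k=C\,\mathsf C_{\rm nat}$. In particular, taking $j=3$,*
$$c\,K\,d^{-1/3}\le\mathsf C_{\rm nat}\le CK .$$

*(b) Let $d$ be a power of two, let $1\le k\le d$, and let $H$ be a $d\times d$ Hadamard matrix. The norm*
$$\|g\|_*=\max\Big\{\|Hg\|_\infty,\ \max_{1\le m\le d}\sqrt{\frac{w_k(m)}{m}}\sum_{i\le m}g_i^*\Big\}\tag{1}$$
*has $\kappa\ge K\ge w_k(d)$ and $ck\le\mathsf C_{\rm nat}\le CJ^5k$. More precisely, under native noise,*
$$N(L,\Delta,\varepsilon,\sigma)=O\!\left(d^{\,C}\frac{L\Delta}{\varepsilon}+J^5k\,\frac{L\Delta\sigma^2}{\varepsilon^2}\right).$$

Thus $w_k(d)$ describes the whole trade-off between the two costs, up to logarithmic factors in $k$. At $k=d^{1/3}$ we have $w_k(d)=d^{2/3}$, so the exponent $1/3$ in (a) is sharp.

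The Hadamard term in (1) is what makes optimization cheap. It puts the rows of $H$ in the primal unit ball. By Lemma 1, a standard Gaussian step then raises $f$ by at most $L/2$ in expectation, whatever the dimension. The proof is in Appendix D.

## 5 Conclusion

Outside Euclidean geometry, the accuracy of a gradient estimate does not determine how useful it is for descent. Exploiting this improves the statistical term polynomially for dual $\ell_p$ and Schatten-$p$ norms with $2<p<\infty$ under isotropic noise. Under native noise, the improvement can reach $d^{1/3}$, up to logarithms, and no more.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.
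- D. Donoho, I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Relat. Fields*, 1994.
- L. Dümbgen, S. van de Geer, M. Veraar, J. Wellner. Nemirovski's inequalities revisited. *Amer. Math. Monthly*, 2010.
- F. Hübler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon. arXiv:2606.14560, 2026.
- J. Jin. A tight lower bound for smooth nonconvex stochastic optimization with bounded gradient noise. arXiv:2608.09004, 2026.
- A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.
- J. Li, A. Nikolov, I. Razenshteyn, E. Waingarten. On mean estimation for general norms with statistical queries. arXiv:1902.02459, 2019.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- G. Pisier. On the dimension of the $\ell_p^n$-subspaces of Banach spaces, for $1\le p<2$. *Trans. Amer. Math. Soc.*, 1983.
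- I. Sokolov, A. Tyurin, P. Richtárik. Rennala NSGD: Asynchronous stochastic optimization beyond Euclidean geometry. arXiv:2610.38773, 2026.
- N. Tomczak-Jaegermann. Computing 2-summing norm with few vectors. *Ark. Mat.*, 1979.
- A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Relat. Fields*, 2018.

## Appendix A. Limitations

**Lower bounds.** We do not rule out a further saving when $L\Delta/\varepsilon$ is large. We also do not claim that every tuning of Rennala NSGD pays the estimation cost.

**The noise-free term.** Split NSGD multiplies the term $L\Delta/\varepsilon$ by a polynomial in $d$. It improves the total cost when the statistical term dominates. Server computation is not counted.

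**Geometry.** The norm (1) is built for the separation. A formula for the optimal coefficient of an arbitrary given norm remains open.

## Appendix B. Proof of Theorem 1

Condition on the current point $x$. Write $g=\nabla f(x)$ and $B=\Lambda b$.

**Sharp step.** The minimizer $\hat g$ exists because (S1) makes the objective coercive. Let $\delta=\|\hat g-g\|_*$. By (S1) and comparison of $\hat g$ with $z=g$,
$$\delta\le|\hat g-\bar g|_0+|\hat g|_P+|\bar g-g|_0+|g|_P\le2|\bar g-g|_0+2|g|_P .$$
Smoothness and $\|\hat g\|_*^2\ge\frac12\|g\|_*^2-\delta^2$ give
$$L\big(f(x^+)-f(x)\big)\le-\tfrac12\|\hat g\|_*^2+\delta\|\hat g\|_*\le-\tfrac14\|\hat g\|_*^2+\delta^2\le-\tfrac18\|g\|_*^2+\tfrac54\delta^2.\tag{2}$$
By (S2),
$$L\big(\mathbb Ef(x^+)-f(x)\big)\le-\tfrac18\|g\|_*^2+10|g|_P^2+10\,\mathsf C\sigma^2/B.\tag{3}$$

**Linear step.** The point $x^+$ has the law of $x-\gamma Pg+\gamma\sigma b^{-1/2}\sum_j\omega_jv_j$. Cauchy–Schwarz and (S4) give $\|Pg\|^2\le\Lambda|g|_P^2$. Hence $f(x-\gamma Pg)\le f(x)-\frac\gamma2|g|_P^2$. By Lemma 1 and (S3),
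$$L\big(\mathbb Ef(x^+)-f(x)\big)\le\frac1{2\Lambda}\big(-|g|_P^2+\mathsf C\sigma^2/B\big).\tag{4}$$

**Combining the steps.** Weight (3) by $q$ and (4) by $1-q=20\Lambda q$. The terms in $|g|_P^2$ cancel, leaving
$$L\big(\mathbb Ef(x^+)-f(x)\big)\le q\big(-\tfrac18\|g\|_*^2+20\,\mathsf C\sigma^2/B\big).$$
Summing over the iterations,
$$\mathbb E\|\nabla f(\hat x)\|_*^2\le\frac{8L\Delta}{qT}+\frac{160\,\mathsf C\sigma^2}{B}\le\frac\varepsilon{10}.$$

The expected batch size is at most $qB+b\le2b$, which gives the query bound. The Rennala protocol collects $m$ gradients within time $2(m+S)/\sum_{i\le S}\tau_i^{-1}$ for every $S$ (Tyurin and Richtárik, 2023; Sokolov et al., 2026). Taking expectations gives the time bound. ∎

## Appendix C. Hard Instances and Isotropic Noise

### C.1 The Hard Instances

Let $[\cdot]\le\|\cdot\|$ be a seminorm induced by a positive semidefinite form. Set $h(x)=\sqrt{1+[x]^2}$, which is 1-Lipschitz and 1-smooth. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{1,(1+t)_+\}$. For $\theta\in E^*$, let
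$$f_\theta(x)=\psi\big(\langle\theta,x\rangle+h(x)\big),\qquad\Gamma_\theta=\{x:\langle\theta,x\rangle<-[x]\}.$$
Outside the cone $\Gamma_\theta$ we have $\nabla f_\theta=\theta+\nabla h$.

Suppose $3\le\|\theta\|_*\le A$. Then $f_\theta$ is an instance with $L=(A+1)^2+1$ and $\Delta=3/2$. Its gradient has norm at least 2 outside $\Gamma_\theta$. We take $\varepsilon=1$, so a successful algorithm must output a point of $\Gamma_\theta$.

**Lemma 2.** *Let $V:\ell_2^s\to E^*$ satisfy $\|V\|\le1$ and $\mathbb E\|Vu\|_*\ge c_0>0$, where $u$ is uniform on the sphere. Put $A=6/c_0$. Suppose that, for all large $\sigma$ and all $|a|\le A+1$, the noise model allows a response law $Q_a$ with mean $Va$ and*
$$\mathrm{KL}(Q_a\|Q_0)\le\beta|a|^2/\sigma^2 .$$
*Then the optimal coefficient is at least $c_1s/\beta$, where $c_1>0$ depends only on $c_0$.*

*Proof.* The symmetric set $\{u:\|Vu\|_*\ge c_0/2\}$ has measure at least $c_0/2$. Draw $u$ uniformly from it, and take $\theta=AVu$ and $[x]=|V^\top x|$. Then $\nabla f_\theta(x)=Va(x)$ with $|a(x)|\le A+1$. The oracle answers according to $Q_{a(x)}$.

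Compare this with the experiment in which every answer has law $Q_0$. There the output is independent of $u$. By symmetry and the spherical cap bound, it lies in $\Gamma_\theta$ with probability at most
$$\min\{1/2,\ (2/c_0)e^{-s/(2A^2)}\}.$$
In the true experiment this probability is at least $2/3$. By data processing, the relative entropy of the true experiment with respect to the other is at least $c(c_0)s$. By the chain rule, it is at most $N\beta(A+1)^2/\sigma^2$. ∎

**Lemma 3.** *Let $|x|\le\rho\|x\|$ for all $x$, with $\rho\ge1$. Let $\theta$ be random, with $|\theta|\le R$ almost surely and $\mathbb P(3\le\|\theta\|_*\le12)\ge1/2$. Suppose that every Euclidean unit vector $x$ computed from $\theta+\omega/\sqrt B$ and independent randomness satisfies*
$$\mathbb P\big(|\langle\theta,x\rangle|>1/\rho\big)\le p_0:=\frac1{100\,(1+B(R+1)^2)} .$$
*Then $\mathsf C_{\rm iso}\ge cB$.*

*Proof.* Take $[x]=|x|/\rho$ and an algorithm with at most $B\sigma^2$ queries. First run it with the simulated answers $\theta+\nabla h(x)+\sigma\omega_i$. By sufficiency of the Gaussian sample mean, this run can be generated from $\theta+\omega/\sqrt B$ and independent randomness. So each query, and the output, lies in $\Gamma_\theta$ with probability at most $p_0$.

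The simulated and true answers have the same mean outside $\Gamma_\theta$. Inside it, their means differ by at most $R+1$ in Euclidean norm. The relative entropy of the simulated run with respect to the true run is therefore at most $Bp_0(R+1)^2/2\le1/200$.

By Pinsker's inequality, the true output lies in $\Gamma_\theta$ with probability at most $0.01+0.05$. A successful algorithm would make this probability at least $\frac12\cdot\frac23$. ∎

### C.2 Upper Bounds in Theorems 2 and 3

By Theorem 1, it suffices to split $\Sigma=I$.

**Symmetric norms.** Let $D=d/\rho^2$. Grouping the coordinates by rank into dyadic blocks gives
$$\|g\|_*\le\sum_{m=1,2,4,\dots}\varphi(m)g_m^*,\qquad g_m^*\le\min\{\|g\|_\infty,\ |g|/\sqrt m\}.$$
For each $m$, either $\varphi(m)^2\le\Phi$ or $\varphi(m)^2/m\le\sqrt{\Phi/D}$. Hence (S1) holds with
$$|g|_0=J\sqrt\Phi\,\|g\|_\infty,\qquad P=J^2\sqrt{\Phi/D}\;I .$$
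Condition (S2) holds with $CJ^3\Phi$.

By duality, some $v$ has $|v|=1$ and $\|v\|=1/\rho$. The average of $vv^\top$ over signed permutations is $I/d$. So $I=\sum_ju_ju_j^\top$ with $\sum_j\|u_j\|^2=D$, and (S3) holds with $J^4\Phi$. Finally, $\Phi/D\le d^2$ and $|g|^2\le d\|g\|_*^2$, so (S4) holds with $\Lambda=J^2d^2$.

**$\ell_p$ and Schatten norms with $p\ge2$.** For every $m>0$,
$$\|g\|_p\le\|g\|_\infty^{1-2/p}|g|^{2/p}\le m^{1/p}\|g\|_\infty+m^{1/p-1/2}|g| .$$
For matrices, apply this to the singular values. Take $|g|_0=m^{1/p}\|g\|_\infty$ and $P=m^{2/p-1}I$. Let the $v_j$ be $m^{2/p-1}$ times the coordinate vectors or matrix units.

- For vectors, the cost is at most $CJm^{2/p}+dm^{4/p-2}$. Choose $m=d^{p/(2p-2)}$ and $\Lambda=\lceil(d/m)^{1-2/p}\rceil$.
- For matrices, the cost is at most $Cnm^{2/p}+n^2m^{4/p-2}$. Choose $m=n^{p/(2p-2)}$ and $\Lambda=\lceil(n/m)^{1-2/p}\rceil$.

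Here $Z=0$ and Lemma 1 is applied entry by entry. These two upper bounds therefore also hold for independent Rademacher entries.

**Schatten norms with $p\le2$.** Take $P=0$ and $|\cdot|_0=\|\cdot\|_*$. The cost is $\mathbb E\|\omega\|_*^2\le Cn^{1+2/p}$. ∎

### C.3 Lower Bound in Theorem 2

Apply Lemma 2 with $s=1$ to a vector of dual norm 1 and Euclidean norm $1/\rho$. This gives $\mathsf C_{\rm iso}\ge c\rho^2$. It therefore suffices to treat those $m$ with $\varphi(m)\ge C_0\rho\sqrt J$, for a large universal $C_0$. Since $\varphi(m)\le\rho\sqrt m$, these satisfy $m\ge8$.

Let $a=6/\varphi(m)$ and $\pi=m/d$. Let the coordinates of $\theta$ be independent, equal to $a$ or $-a$ with probability $\pi/2$ each, and zero otherwise. By Chebyshev's inequality, the support size lies in $[m/2,2m]$ with probability at least $1/2$. In that case $3\le\|\theta\|_*\le12$, because $\varphi$ is nondecreasing and subadditive.

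For a small universal $c_2$, set
$$B=\frac{c_2}{J}\min\Big\{\varphi(m)^2,\ \frac{d\varphi(m)^4}{\rho^2m^2}\Big\},\qquad\lambda=a\sqrt B,\qquad y=\sqrt B\,\theta+\omega .$$
We may take $R=6\sqrt d$, and $B\le d^2$. So $p_0\ge cd^{-3}$ in Lemma 3.

With probability at least $1-p_0/2$, we have $\|y\|_\infty\le C\sqrt J$, and then $|\lambda y_i|\le1$ for all $i$. On this event,
$$\big|\mathbb E[\theta_i\mid y]\big|=\frac{a\pi e^{-\lambda^2/2}|\sinh\lambda y_i|}{1-\pi+\pi e^{-\lambda^2/2}\cosh\lambda y_i}\le2a\pi\lambda|y_i| .$$
Consequently,
$$\big|\mathbb E[\theta\mid y]\big|\le Cma^2\sqrt{BJ/d}\le\frac1{2\rho}.$$

Given $y$, the $\theta_i$ are independent and bounded by $a$. For a unit vector $x$ determined by $y$ and independent randomness, Hoeffding's inequality gives
$$\mathbb P\Big(\big|\langle\theta-\mathbb E[\theta\mid y],x\rangle\big|>\tfrac1{2\rho}\ \Big|\ y\Big)\le2e^{-1/(8a^2\rho^2)}\le2e^{-C_0^2J/288}\le p_0/2 .$$
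Lemma 3 yields $\mathsf C_{\rm iso}\ge cB$. Maximizing over $m$ proves the bound.

For $\ell_p^d$ with $p\ge2$, we have $\rho=1$ and $\Phi=\max_m\min\{m^{2/p},dm^{4/p-2}\}=\Theta(d^{1/(p-1)})$. ∎

### C.4 Lower Bound in Theorem 3

**The case $p\le2$.** Apply Lemma 2 with $s=n^2$, $V=n^{1/2-1/p}I$ and $\beta=n^{1-2/p}$. Its hypothesis holds because
$$\mathbb E\|Vu\|_*\ge n^{-1/2}\,\mathbb E\|u\|_{S_1}\ge n^{-1/2}/\mathbb E\|u\|_{\rm op}\ge c .$$

**The case $p\ge2$.** Here $\rho=1$. Lemma 2 with $s=1$ covers bounded $n$, so assume that $n$ is large.

First consider one spike $X=uv^\top$, with $u,v$ independent and uniform on $\{\pm n^{-1/2}\}^n$. Observe $Y=\lambda X+\omega$ with $\lambda^2=n/4$. Let $\mathcal L_X(Y)$ be the likelihood ratio against pure noise, and let $\mathbb E_0$ be expectation under pure noise. For even $r$ and any rule with $|x(Y)|=1$, Cauchy–Schwarz gives
$$\mathbb E\langle X,x(Y)\rangle^r=\mathbb E_0\big\langle\mathbb E_X[\mathcal L_XX^{\otimes r}],\,x(Y)^{\otimes r}\big\rangle\le\big(\mathbb E\,\xi^re^{\lambda^2\xi}\big)^{1/2}.$$
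Here $\xi=\langle u,u'\rangle\langle v,v'\rangle$ is the inner product of two independent spikes.

The variables $\sqrt n\langle u,u'\rangle$ and $\sqrt n\langle v,v'\rangle$ are independent and 1-sub-Gaussian, so $\mathbb Ee^{n|\xi|/2}\le2$. Also $\xi^r\le(2r/n)^re^{n|\xi|/4}$. Markov's inequality now gives
$$\mathbb P\big(|\langle X,x(Y)\rangle|>e\sqrt{2r/n}\big)\le\sqrt2\,e^{-r}.\tag{5}$$
By conditioning, (5) also holds for randomized rules.

Now take $\theta=a(X_1+\dots+X_m)$ with independent spikes, where, for a small universal $c_2$,
$$m=\big\lfloor(c_2n/J)^{p/(2p-2)}\big\rfloor,\qquad a=6m^{-1/p},\qquad B=n/(4a^2).$$
Since $m\le c_2n$, the two $n\times m$ factors of $\sum_iX_i$ have all singular values in $[2^{-1/2},2^{1/2}]$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.6.1). In that case $3\le\|\theta\|_*\le12$.

For each $i$, a rule based on $\sqrt B\theta+\omega$ is a randomized rule based on $\lambda X_i+\omega$, because the other spikes are independent of that observation. Apply (5) to every $i$, with an even $r$ of order $J$. Except with probability $p_0$, which is inverse polynomial in $n$,
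$$|\langle\theta,x\rangle|\le Cam\sqrt{J/n}\le1 .$$
Lemma 3 gives $\mathsf C_{\rm iso}\ge cnm^{2/p}\ge cn(n/J)^{1/(p-1)}$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Part (a)

Using only sharp steps, with $\hat g=\bar g$, inequality (2) gives $\mathsf C_{\rm nat}\le CK$.

For the lower bounds, let $t(n)$ be the maximum of $\mathbb E\|\sum_{i\le n}\omega_iz_i\|_*^2$ over all $z_1,\dots,z_n$ with $\sum_i\|z_i\|_*^2=1$. For real $x\ge1$, set $t(x)=t(\lfloor x\rfloor)$. Then $t$ is nondecreasing, $1\le t(x)\le x$, and $t(jn)\le j\,t(n)$ for positive integers $j,n$.

Symmetrization gives $K\le C\sup_nt(n)$. Tomczak-Jaegermann (1979) proved that $d$ vectors determine the Gaussian type 2 constant of a $d$-dimensional space up to a universal factor. Hence $K\le Ct(d)$.

We will prove that, for every $n$,
$$\mathsf C_{\rm nat}\ge c\,\frac{t(n)}{t\big(n/t(n)\big)}.\tag{6}$$

**Step 1: random blocks.** Take vectors $z_i$ that attain $t(n)$. Replace each nonzero $z_i$ by $m_i=\lceil n\|z_i\|_*^2\rceil$ copies of $z_i/\sqrt{m_i}$. This preserves the law of the Gaussian sum and the sum of squared norms. There are now at most $2n$ vectors, each of squared norm at most $1/n$.

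Let $s=\lceil t(n)\rceil\le n$. Divide the vectors into $s$ groups of size at most $3n/s$. Let $G_1,\dots,G_s$ be the independent Gaussian sums of the groups, and set $V_0a=\sum_ja_jG_j$. We need three estimates.

First, fix a unit vector $a$. Then $\mathbb E\|V_0a\|_*^2\le3t(2n)/s\le6$, and $\|V_0a\|_*$ is $\sqrt{3/s}$-Lipschitz in the underlying Gaussians. Concentration over a $1/2$-net of size at most $5^s$ gives $\mathbb E\|V_0\|^2\le C$.

Second, for $u$ uniform on the sphere, symmetry and Jensen's inequality give
$$\mathbb E\,\mathbb E_u\|V_0u\|_*\ge\mathbb E|u_1|\cdot\mathbb E\Big\|\sum_jG_j\Big\|_*\ge c\sqrt{t(n)/s}\ge c .$$
Here we used the equivalence of the first and second moments of a Gaussian norm.

Third, $\mathbb E\sum_j\|G_j\|_*^2\le t(3n/s)\le6\,t(n/t(n))$.

Since $\mathbb E_u\|V_0u\|_*\le\|V_0\|$, the Paley–Zygmund and Markov inequalities give one realization that satisfies all three estimates up to constants. After rescaling, we obtain $V$ with
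$$\|V\|\le1,\qquad\mathbb E_u\|Vu\|_*\ge c_0,\qquad\beta_0:=\sum_j\|Ve_j\|_*^2\le C\,t\big(n/t(n)\big),$$
where $c_0$ is universal.

**Step 2: the oracle.** To sample from $Q_a$, draw $j$ with probability $\pi_j=\|Ve_j\|_*^2/\beta_0$ and return
$$\Big(\frac{a_j}{\pi_j}+\frac{\sigma\omega_1}{4\|Ve_j\|_*}\Big)Ve_j .$$
The mean is $Va$. For bounded $a$ and large $\sigma$, the error has norm at most $\sigma(|\omega_1|+1)/4$, so it is native noise. Revealing $j$ can only increase relative entropy, which gives
$$\mathrm{KL}(Q_a\|Q_0)\le8\beta_0|a|^2/\sigma^2 .$$
Lemma 2 now proves (6). The case $n=1$ gives $\mathsf C_{\rm nat}\ge c$.

**Step 3: iteration.** With $k=C\,\mathsf C_{\rm nat}\ge1$, inequality (6) gives $t(x)\le k\,t(x/t(x))$ for all $x\ge1$. We claim that $t(x)\le k^{(j-1)/2}x^{1/j}$ for every $j$.

The claim holds for $j=1$. If it holds for $j$, then
$$t(x)\le k^{(j+1)/2}\big(x/t(x)\big)^{1/j},$$
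which rearranges to $t(x)\le k^{j/2}x^{1/(j+1)}$. Therefore $K\le Ct(d)\le Cw_k(d)$. ∎

### D.2 Splitting the Norm (1)

Write $w=w_k$. This function is nondecreasing, $w(x)/x$ is nonincreasing, and $1\le w(x)\le x$. For every $j$, the bound $w(x)\le k^{j/2}x^{1/(j+1)}$ rearranges to $w(x)\le k\cdot k^{(j-1)/2}(x/w(x))^{1/j}$. Hence
$$w(x)\le k\,w\big(x/w(x)\big).\tag{7}$$

Let $M(g)$ be the second term in the maximum (1). The definition and Cauchy–Schwarz give
$$g_m^*\le\frac{M(g)}{\sqrt{m\,w(m)}},\qquad M(g)\le\sqrt{w(m)}\,|g|\quad\text{if $g$ has at most $m$ nonzero entries}.\tag{8}$$

Each $e_i$ has dual norm 1, and every sign vector has squared dual norm at least $d\,w(d)$. Thus $K\ge w(d)$.

Since $k\le d$, the infimum defining $w_k(d)$ may be restricted to $j\ge2$. So $w_{k'}(d)\le\sqrt{k'/k}\;w_k(d)$ for $1\le k'\le k$. Part (a) then forces $\mathsf C_{\rm nat}\ge ck$.

**Lemma 4.** *For the norm (1), let $\Sigma=\mathbb Eyy^\top$ with $\mathbb E\|y\|_*^2\le1$. Then $\Sigma$ has a $(CJ^5k,\ Jd^2)$-splitting with $d$ vectors $v_j$, with $P\preceq JdI$, and with $|g|_0\le2J\sqrt d\,|g|$.*

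*Proof.* The indices $l$ and $m$ range over the $J$ values $1,2,4,\dots,d$.

**Step 1: decompose the noise by sparsity.** Let $y^{(l)}$ keep the coordinates of $y$ whose rank by absolute value lies in $[l,2l)$. Put $\Sigma_l=\mathbb Ey^{(l)}y^{(l)\top}$. Cauchy–Schwarz and (8) give
$$\Sigma\preceq J\sum_l\Sigma_l,\qquad\Sigma_l\preceq l\,\mathrm{diag}(\Sigma_l),\qquad\operatorname{tr}\Sigma_l\le1/w(l).$$

**Step 2: group the coordinates.** Let $\pi_i=\sum_lw(l)(\Sigma_l)_{ii}$, so that $\sum_i\pi_i\le J$. Let $I_m$ contain the coordinates whose rank by decreasing $\pi_i$ lies in $[m,2m)$. Then $|I_m|\le m$, and $\pi_i\le J/m$ on $I_m$. Let $\Sigma^{[m]}$ be the principal submatrix of $\Sigma$ on $I_m$.

Put $l_0=m/w(m)$. On $I_m$, monotonicity of $l/w(l)$ and (7) give
$$J\sum_{l\le l_0}\Sigma_l\preceq\frac{J\,l_0}{w(l_0)}\cdot\frac Jm\,I\preceq\lambda_mI,\qquad\lambda_m:=\frac{J^2k}{w(m)^2}.$$
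The remaining terms satisfy
$$\operatorname{tr}\Big(J\sum_{l>l_0}\Sigma_l\Big)\le\frac{J^2}{w(l_0)}\le\frac{J^2k}{w(m)}.$$

Let $\Pi_m$ project onto the eigenvectors of $\Sigma^{[m]}$ with eigenvalue above $2\lambda_m$. Let $\Pi_m'$ be the complementary projection within $\mathbb R^{I_m}$. The last two displays imply
$$\operatorname{tr}(\Pi_m\Sigma)\le\lambda_m\operatorname{rank}\Pi_m+\frac{J^2k}{w(m)}\le\frac12\operatorname{tr}(\Pi_m\Sigma)+\frac{J^2k}{w(m)} .$$
So $\operatorname{tr}(\Pi_m\Sigma)\le2J^2k/w(m)$.

**Step 3: define the splitting.** Set
$$|g|_0=\|Hg\|_\infty+\sum_m\sqrt{w(m)}\,|\Pi_mg|,\qquad P=J\sum_mw(m)\Pi_m' .$$
Condition (S1) follows from (8) on each $I_m$ and Cauchy–Schwarz.

For (S2), every coordinate of $HG$ has variance at most 1. Hence
$$\mathbb E|G|_0^2\le CJ+2J\sum_mw(m)\operatorname{tr}(\Pi_m\Sigma)\le CJ^4k .$$

For (S3), use $\Sigma\preceq J\bigoplus_m\Sigma^{[m]}$ to get
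$$P\Sigma P\preceq J^3\sum_m2\lambda_mw(m)^2\,\Pi_m'\preceq2J^5k\,I .$$
The rows $H_j$ of $H$ satisfy $\|H_j\|\le1$ and $\sum_jH_jH_j^\top=dI$. Take $v_j=\sqrt{2J^5k/d}\,H_j$.

Finally, $P\preceq JdI$ and $|g|^2\le d\|g\|_*^2$ give (S4). The stated bound on $|g|_0$ follows from $w(m)\le d$. ∎

### D.3 From Gaussian Noise to Native Noise

It remains to prove the query bound in part (b). We run Split NSGD with $\Lambda=Jd^2$ and compute a new splitting at each iterate.

**Estimating the covariance.** Before choosing the type of step, draw $2b$ extra gradients $g_1,\dots,g_{2b}$. Set
$$y_i=\frac{g_{2i}-g_{2i-1}}{\sqrt2\,\sigma},\qquad\hat\Sigma=\frac1b\sum_iy_iy_i^\top,\qquad\hat s^2=\frac1b\sum_i\|y_i\|_*^2 .$$
Then $\mathbb E\hat s^2\le2$. Apply Lemma 4 to the empirical law of the $y_i/\hat s$, reading $0/0$ as $0$, and multiply the $v_j$ by $\hat s$. This gives a splitting of $\hat\Sigma$ with cost $CJ^5k\hat s^2$. Use it for the step, with a fresh batch.

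**Coupling with a Gaussian.** Let $X=\zeta/\sigma$ have covariance $\Sigma$ at the current point. The noise assumption gives $\mathbb E|X|^4\le Cd^2$.

Zhai (2018) proves the following. For $n$ i.i.d. centered vectors in $\mathbb R^d$ of length at most $R$, their sum divided by $\sqrt n$ is within $\mathcal W_2$-distance $5\sqrt d\,R(1+\log n)/\sqrt n$ of the Gaussian with the same covariance.

Truncate $X$ at length $n^{1/4}$ and recenter it. This moves both the normalized sum and its Gaussian counterpart by at most $Cd\,n^{-1/4}$ in $\mathcal W_2$. So the normalized sum of $n$ copies of $X$ is within $Cd\,n^{-1/5}$ of $\mathcal N(0,\Sigma)$. By the Powers–Størmer inequality,
$$\mathbb E\,\mathcal W_2^2\big(\mathcal N(0,\Sigma),\mathcal N(0,\hat\Sigma)\big)\le\mathbb E|\Sigma^{1/2}-\hat\Sigma^{1/2}|^2\le\mathbb E\|\Sigma-\hat\Sigma\|_{S_1}\le Cd^{3/2}b^{-1/2}.$$
Conditionally on the extra gradients, a fresh batch of size $n\ge b$ can therefore be coupled so that
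$$\frac{\sqrt n}{\sigma}\big(\bar g-\nabla f(x)\big)=G+r,\qquad G\sim\mathcal N(0,\hat\Sigma).$$
The remainder $r$ is conditionally centered, and $\mathbb E|r|^2\le Cd^2b^{-2/5}$.

**Checking the two steps.** In the sharp step, $\mathbb E|G+r|_0^2\le CJ^5k+2\,\mathbb E|r|_0^2$.

In the linear step, let $x^\circ$ be the point obtained by dropping $r$. Write $x^\circ=\bar x+\gamma\sigma U/\sqrt b$, where $\bar x=x-\gamma P\nabla f(x)$ and $U$ has the conditional law of $\sum_j\omega_jv_j$. There are $d$ vectors $v_j$, so $\mathbb E\|U\|^2\le CdJ^5k$. Since $\mathbb E\langle\nabla f(\bar x),Pr\rangle=0$, smoothness gives
$$\mathbb Ef(x^+)\le\mathbb Ef(x^\circ)+\frac{L\gamma^2\sigma^2}{b}\,\mathbb E\Big(\|U\|\,\|Pr\|+\tfrac12\|Pr\|^2\Big).$$

By Lemma 4, $|r|_0$ and $\|Pr\|$ are at most a fixed polynomial in $d$ times $|r|$. So once $b\ge Cd^{\,C}$, both expectations involving $r$ are at most 1. Inequalities (3) and (4) then hold with $\mathsf C=CJ^5k$ and with $\mathbb E|g|_P^2$ in place of $|g|_P^2$.

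The type of step is independent of $P$, so these terms cancel as in Appendix B. Take $b$ to be the larger of $\lceil Cd^{\,C}\rceil$ and its value in Theorem 1. The expected number of queries is at most
$$4Tb=O\!\left(d^{\,C}\frac{L\Delta}{\varepsilon}+J^5k\,\frac{L\Delta\sigma^2}{\varepsilon^2}\right).$$
Stopping at ten times this budget leaves success probability at least $0.8$, which completes the proof. ∎
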